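# Does Faked Interpolation Ever Make It?

Claude

*Autonomous unpublished manuscript*

## Abstract

The ALI-G+ algorithm takes stochastic Polyak steps towards one target loss per sample. After each section of training, it averages every target with that sample's loss at the best iterate. We ask where these targets end up. The losses at any point are a fixed point of the rule, so nothing appears to favour the optimal ones. We prove that the rule finds them nonetheless. We consider smooth, strongly convex problems with more samples than parameters and with gradients in general position. With a small, fixed maximal step size, every target converges geometrically to its optimal value, and the error after $N$ independent samples is $\exp(-\Omega(N/\log N))$. This guarantee holds if and only if the old target receives more than half of the weight, so the midpoint rule is the critical case. We also show that the sections must lengthen logarithmically under independent sampling, and that with uncapped steps they must be exponentially long in the dimension.

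## 1 Introduction

The stochastic Polyak step size needs the loss of each sample at a minimiser $w_\star$. Under interpolation these losses are known, and the method converges linearly on smooth, strongly convex problems (Berrada et al., 2020; Loizou et al., 2021). *Faking Interpolation Until You Make It* (Anonymous) proposes to estimate them when they are unknown. Its algorithm, ALI-G+, stores an approximate optimal value (AOV) for each sample and repeatedly moves it towards the loss at the best iterate. That paper gives no guarantee for this per-sample scheme.

We ask whether the scheme recovers the whole vector of optimal losses. There are two reasons to expect that it does not. First, if the AOVs equal the losses at the current point, the algorithm stops, wherever that point is. Second, an uncapped Polyak step is unchanged when a loss and its AOV are multiplied by a constant, although this moves the minimiser. Late in training, the steps therefore cannot tell the mean loss from any other weighted mean.

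The answer is nevertheless positive, and the choice of the best iterate is responsible. The AOVs cut out a small polytope around $w_\star$. We show that Polyak steps explore its entire boundary. The best iterate is then so close to $w_\star$ that no AOV overshoots its optimal value.

Give the old AOV weight $\phi/(1+\phi)$ in the average. We prove the following.

- For $\phi>1$, all AOVs converge geometrically to the optimal losses. The objective converges linearly under a suitable fixed sample order, and linearly up to a logarithm under independent sampling (Theorem 1).
- For $\phi\le1$ this is false (Theorem 3). A local version survives at $\phi=1$ in dimension $d\ge2$ (Theorem 2).
- The logarithm is necessary. Moreover, uncapped runs with sections shorter than $(1+1/\phi)^d$ fail for almost every weighting of the losses (Theorem 4).

These results identify what the heuristic computes. They do not make it competitive with gradient descent, since they use exact evaluations of the objective and their constants come from compactness arguments.

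## 2 Related Works

**Polyak Steps without Interpolation.** With fixed lower bounds as targets, the known guarantees have an error floor (Berrada et al., 2020; Loizou et al., 2021). Decreasing steps or variance reduction remove the floor at sublinear rates (Orvieto et al., 2022; Jiang & Stich, 2023). Gower et al. (2025) assume that the optimal losses are given and obtain $O(1/N)$ on strongly convex problems, without our general position assumption.

**Learned Targets.** Hazan & Kakade (2019) introduced the averaging rule for one deterministic function, along with the idea of keeping the target below the optimal value. Kunstner et al. (2026) avoid the unknown value through a primal-dual lifting. Gower et al. (2021) and Garrigos et al. (2023) learn one value per sample by other rules. Their guarantees are sublinear, have a floor, or rest on assumptions about an auxiliary objective.

The closest statement to ours is in Appendix A of the ALI-G+ paper, which treats a single global AOV with $\phi>1$. We do not rely on it, because the first inequality of its display (16) is reversed when the AOV is positive. We know of no earlier convergence theorem for per-sample averaging.

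**Products of Projections.** Orbits under projections onto finitely many hyperplanes are bounded (Aharoni et al., 1984; Meshulam, 1996). Lemma 1 is a version that tolerates perturbed directions, proved by a fluid limit in the style of Dai (1995). Barnsley & Leśniak (2014) study limit sets of random products of such maps. Lemma 3 adapts the covering argument for contractions (Hutchinson, 1981) to half-space projections, which are not strict contractions. Lemma 5 uses the comparison cycle of Mishchenko et al. (2020). The counting in Theorem 4 is that of data-rate theorems in control (Tatikonda & Mitter, 2004).

## 3 Preliminaries

**Loss Function.** The losses $\ell_1,\dots,\ell_n:\mathbb R^d\to\mathbb R$ are convex, $\beta$-smooth and bounded below by a known constant $B$. Their mean $f$ is $\mu$-strongly convex. It has minimiser $w_\star$ and minimum $f_\star$, and it is twice differentiable at $w_\star$ with Hessian $H$. We write
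$$g_z=\nabla\ell_z(w_\star),\qquad \|v\|_H^2=v^\top Hv,\qquad \sigma_z=\|H^{-1/2}g_z\|.$$

**General Position.** We assume throughout that

> **(G)** no $d$ or fewer of the vectors $g_z$ contain the origin in their convex hull.

Since $\sum_zg_z=0$, this forces $n>d$. When $n>d$, it holds whenever every $d$ of the gradients are linearly independent. It implies $g_z\ne0$ and $\ell_z(w_\star)>B$, so no sample is interpolated.

**The Algorithm.** Fix a cap $\eta\in(0,\infty]$ and a weight $\phi>0$, and put $q=\phi/(1+\phi)$. Unless stated otherwise, the AOVs start at $\tilde\ell^1_z=B$. Section $k$ starts at $w_0=\bar w^{k-1}$ and takes $T_k\ge1$ steps
$$w_{t+1}=w_t-\gamma_t\nabla\ell_{z_t}(w_t),\qquad \gamma_t=\min\left\{\eta,\frac{(\ell_{z_t}(w_t)-\tilde\ell^k_{z_t})_+}{\|\nabla\ell_{z_t}(w_t)\|^2}\right\}.\tag{1}$$
There is no move if the gradient vanishes. The section ends by setting
$$\bar w^k\in\arg\min_{w\in\{w_1,\dots,w_{T_k}\}}f(w),\qquad \tilde\ell^{k+1}_z=q\,\tilde\ell^k_z+(1-q)\,\ell_z(\bar w^k).\tag{2}$$

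This is Algorithm 1 of the ALI-G+ paper without weight decay, with the update (8) of that paper applied to each sample. Its Algorithm 2 takes $\phi=1$ and lowers an AOV by a separate rule when it has been *reached*, meaning that $\ell_z(\bar w^k)\le\tilde\ell^k_z$. We use (2) in that case as well.

We call $\delta^k_z=\ell_z(w_\star)-\tilde\ell^k_z$ the *gap* of sample $z$, and $\ell_z(w)-\tilde\ell^k_z$ its *residual* at $w$. By (2),
$$\delta^{k+1}_z=q\Big[\delta^k_z-\frac{\ell_z(\bar w^k)-\ell_z(w_\star)}{\phi}\Big],\qquad\text{and hence}\qquad \sum_z\delta^{k+1}_z\le q\sum_z\delta^k_z.\tag{3}$$

A *word* is a finite sequence of samples. A section *contains* a word if it uses those samples consecutively at some point.

## 4 Convergence of the AOVs

**Motivation.** Suppose that the gaps $\delta$ are small and positive. In the coordinate $v=w-w_\star$, the nearby region with nonnegative residuals is approximately the polytope
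$$P(\delta)=\{v:\langle g_z,v\rangle\ge-\delta_z\text{ for all }z\}.$$
The largest centred $H$-ball inside it has radius $\rho(\delta)=\min_z\delta_z/\sigma_z$.

Let $\bar v$ be the best iterate. To first order, (3) says that all gaps stay positive exactly when $-\bar v/\phi$ is interior to $P(\delta)$. If the iterates visit the whole boundary of $P(\delta)$, then $\bar v$ lies in the inscribed ball. The ball is symmetric, so $-\bar v/\phi$ is interior when $\phi>1$. A single comparison of values of $f$ thus protects all $n$ AOVs.

The proof must show that the boundary is indeed visited. It must also show that $w_\star$ never comes relatively close to a face, so that the length of the search stays bounded as the polytope shrinks.

**Theorem 1 (Global Convergence).** *Let $\phi>1$. There is $\eta_0>0$ such that, for every $\eta\le\eta_0$ and every starting point, there is a constant $C$ for which*
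$$0<\ell_z(w_\star)-\tilde\ell^k_z\le Cq^k\quad\text{and}\quad f(\bar w^k)-f_\star\le Cq^{2k}\qquad\text{for all }z\text{ and }k\tag{4}$$
*in each of the following senses.*

*(a) There is a word $W$ such that (4) holds if every section uses the sample sequence $W$.*

*(b) For every $\zeta>0$ there is $\tau$ such that (4) holds with probability at least $1-\zeta$, if the samples are independent and uniform and $T_k\ge\tau\log(k+1)$.*

After $N$ steps the error is $\exp(-\Omega(N))$ in case (a). In case (b), with $T_k=\lceil\tau\log(k+1)\rceil$, it is $\exp(-\Omega(N/\log N))$.

**The Local Threshold.** Once the cap is inactive, a smaller weight suffices. Define
$$m_z=H^{-1/2}g_z/\sigma_z,\qquad \phi_0=\max_{y,z}\,\big(-\langle m_y,m_z\rangle\big)\in(0,1].$$
For $d\ge2$, (G) excludes opposite gradients, so $\phi_0<1$. We say that a section has *scale* $\Delta$ and *balance* $\alpha$ if it starts within $\Delta$ of $w_\star$ and all its gaps lie in $[\alpha\Delta,\Delta]$.

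**Theorem 2 (Local Convergence).** *Let $\phi>\phi_0$. There is a constant $C_2$, and for each $\alpha\in(0,1]$ there are a word $W$ and a number $\Delta_0>0$, with the following property. Suppose that the first section is initialised with balance $\alpha$ and scale $\Delta\le\min\{\Delta_0,\eta/C_2\}$. If every section contains $W$, then (4) holds with $C=O(\Delta)$.*

This covers the midpoint rule for $d\ge2$, and it allows $\eta=\infty$. Both theorems are proved in Appendix A.

## 5 Limits of the Guarantee

### 5.1 The Averaging Weight

**Theorem 3 (Sharp Threshold).** *There is a problem with $d=1$ and $n=2$, together with a starting point, such that the following holds for every $\phi\le1$. There are arbitrarily small caps $\eta$, each with a number $p>0$, for which independent uniform sampling gives*
$$\Pr\big[\liminf_k f(\bar w^k)>f_\star\big]\ge p$$
*whatever the section lengths $T_k\ge3$.*

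Thus Theorem 1(b) holds if and only if $\phi>1$. The example also applies to Algorithm 2 of the ALI-G+ paper, run for sufficiently many sections, because the AOV that overshoots is never reached.

### 5.2 The Section Length

**Theorem 4 (Sections Must Be Long).** *Let $\phi>0$.*

*(a) For every problem there is $c>0$ with the following property. Suppose that the samples are independent and uniform, and that $T_k\le c\log k$ for all large $k$. Then, for any cap, almost surely either $\bar w^k$ does not converge to $w_\star$, or it equals $w_\star$ for all large $k$.*

*(b) Let $\eta=\infty$ and $T_k\le T<(1+1/\phi)^d$. Fix a sample sequence, a starting point and numbers $a_z$. For $\omega\in(0,\infty)^n$, run the algorithm on the losses $\omega_z\ell_z$ with initial AOVs $\omega_za_z$. The set of $\omega$ for which this problem satisfies (G) and $\bar w^k$ converges to its minimiser has Lebesgue measure zero.*

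Part (a) matches the growth of $T_k$ in Theorem 1(b). Part (b) requires $T\ge2^d$ for the midpoint rule. The reason is that each section fixes one more bit of each coordinate of the limit, while choosing the best iterate supplies only $\log_2T$ bits about $f$. Theorems 3 and 4 are proved in Appendix B.

## 6 Discussion

Averaging past losses can recover every optimal loss, and with them the linear convergence associated with interpolation. The mechanism is a search over the boundary of a shrinking polytope. Theorem 4(b) suggests that it does not explain the success of ALI-G+ on large networks.

Three questions remain open. We have no explicit upper bound on the section length to compare with $(1+1/\phi)^d$. We do not know whether the midpoint rule converges globally when $d\ge2$. Finally, our argument does not cover $n\le d$, where the polytope is unbounded.

## References

R. Aharoni, P. Duchet and B. Wajnryb. Successive projections on hyperplanes. *J. Math. Anal. Appl.*, 1984.

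Anonymous. Faking interpolation until you make it. Manuscript.

M. Barnsley and K. Leśniak. The chaos game on a general iterated function system from a topological point of view. *Int. J. Bifurcation and Chaos*, 2014.

L. Berrada, A. Zisserman and M. P. Kumar. Training neural networks for and by interpolation. *ICML*, 2020.

J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Ann. Appl. Probab.*, 1995.

G. Garrigos, R. M. Gower and F. Schaipp. Function value learning: adaptive learning rates based on the Polyak stepsize and function splitting in ERM. Preprint, 2023.

R. M. Gower, A. Defazio and M. Rabbat. Stochastic Polyak stepsize with a moving target. arXiv:2106.11851, 2021.

R. M. Gower, G. Garrigos, N. Loizou, D. Oikonomou, K. Mishchenko and F. Schaipp. Analysis of an idealized stochastic Polyak method and its application to black-box model distillation. arXiv:2504.01898, 2025.

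E. Hazan and S. Kakade. Revisiting the Polyak step size. arXiv:1905.00313, 2019.

J. Hutchinson. Fractals and self-similarity. *Indiana Univ. Math. J.*, 1981.

X. Jiang and S. Stich. Adaptive SGD with Polyak stepsize and line-search: robust convergence and variance reduction. arXiv:2308.06058, 2023.

F. Kunstner, R. D'Orazio, V. S. Portella and A. Taylor. Mirror Polyak and a primal-dual lifting. arXiv:2608.17252, 2026.

N. Loizou, S. Vaswani, I. Laradji and S. Lacoste-Julien. Stochastic Polyak step-size for SGD: an adaptive learning rate for fast convergence. *AISTATS*, 2021.

R. Meshulam. On products of contractions. *Discrete Math.*, 1996.

K. Mishchenko, A. Khaled and P. Richtárik. Random reshuffling: simple analysis with vast improvements. *NeurIPS*, 2020.

A. Orvieto, S. Lacoste-Julien and N. Loizou. Dynamics of SGD with stochastic Polyak stepsizes: truly adaptive variants and convergence to exact solution. arXiv:2205.04583, 2022.

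S. Tatikonda and S. Mitter. Control under communication constraints. *IEEE Trans. Automatic Control*, 2004.

## A Convergence Proofs

Constants, including those in $O(\cdot)$, depend only on the problem and on $\phi$ unless stated otherwise. Put $\nu_z=g_z/\|g_z\|$. Carathéodory's theorem in a hyperplane, together with (G), gives
$$0\notin\operatorname{conv}\{\nu_z:\langle\nu_z,e\rangle=0\}\qquad\text{for every }e\ne0.\tag{5}$$
By a supporting hyperplane argument, every set $S$ of samples is therefore of one of two kinds. Either it is *pointed*, meaning $0\notin\operatorname{conv}\{g_z:z\in S\}$, or it is *spanning*, meaning that $0$ is interior to this hull. The full set is spanning, so $P(\delta)$ is bounded.

### A.1 Preliminary Lemmas

**Lemma 1 (Bounded Paths).** *There is $\epsilon_0>0$ with the following property. Let $b>0$, and let $x(\cdot)$ be a unit-speed polygonal path with $\|x(0)\|\le b/\epsilon_0$. Suppose that on each segment its velocity $-\nu$ satisfies $\langle\nu,x\rangle\ge-b$, and $\|\nu-\nu_z\|\le\epsilon_0$ for some $z$. Then $\|x\|\le2b/\epsilon_0$ throughout.*

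*Proof.* Suppose that the claim fails for a sequence $\epsilon_i\to0$. Rescale the $i$th path so that $b=\epsilon_i$. Keep the piece of length one that follows its last visit to the unit sphere before it leaves the ball of radius two. This gives paths $x_i$ on $[0,1]$ with $\|x_i(0)\|=1$ and $1\le\|x_i\|\le2$.

Let $\lambda^i_z(s)$ indicate that the segment at time $s$ is assigned to $z$. Along a subsequence, $x_i\to x$ uniformly and $\lambda^i_z\to\lambda_z$ weakly in $L^2$. Almost everywhere, $\lambda$ is a probability vector and
$$\dot x=-\sum_z\lambda_z\nu_z,\qquad \lambda_z\langle\nu_z,x\rangle\ge0.$$
Since $0\le\|x(1)\|^2-1=-2\int_0^1\sum_z\lambda_z\langle\nu_z,x\rangle$, each product $\lambda_z\langle\nu_z,x\rangle$ vanishes almost everywhere.

A Lipschitz function has zero derivative almost everywhere on its zero set. Hence $\lambda_z\langle\nu_z,\dot x\rangle=0$, and summing over $z$ gives $\dot x=0$. So $0$ is a convex combination of vectors $\nu_z$ orthogonal to some $x(s)\ne0$. This contradicts (5). □

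**Lemma 2 (Freezing).** *There are constants $C_0,r_0>0$ with the following property. Suppose that section $k$ starts within $r_0$ of $w_\star$, with all residuals at most $\Delta\in(0,r_0]$. Then, for any cap and any samples, the iterates converge to some point $w_\infty$. Every iterate of section $k+j$, including its starting point, is within $C_0q^j\Delta$ of $w_\infty$.*

*Proof.* Let $u_0=\bar w^{k-1}$ and $u_{j+1}=qu_j+(1-q)\bar w^{k+j}$. Convexity and induction give
$$\tilde\ell^{k+j}_z\ge\ell_z(u_j)-q^j\Delta.$$
In section $k+j$ use the coordinate $x=(w-u_j)/(q^j\Delta)$. The point $\bar w^{k+j}$ has the same coordinate in this section and the next. Every iterate is therefore joined to $x=0$ by a path made of steps of the algorithm.

A nonzero step from $w$ with gradient $g$ has length at most
$$\frac{\ell_z(w)-\tilde\ell^{k+j}_z}{\|g\|}\le\frac{\langle g,w-u_j\rangle+q^j\Delta}{\|g\|}.$$
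Thus $\langle g/\|g\|,x\rangle\ge-1/\|g\|$ along the step.

Choose $b$ and a ball around $w_\star$ on which each $\nabla\ell_z$ has norm at least $1/b$ and direction within $\epsilon_0$ of $\nu_z$. As long as the steps start in this ball, Lemma 1 gives $\|x\|\le R:=2b/\epsilon_0$. Consequently $\|u_{j+1}-u_j\|\le(1-q)Rq^j\Delta$, and the iterates are within $2R\Delta$ of $u_0$. For small $r_0$, induction shows that they never leave the ball. The claim follows with $w_\infty=\lim u_j$ and $C_0=2R$. □

For a positive vector $\delta$, let $\Pi^\delta_z$ be the Euclidean projection onto the half-space $\{v:\langle g_z,v\rangle\le-\delta_z\}$.

**Lemma 3 (Projections Cover the Boundary).** *For every $x\in\mathbb R^d$, the closure $A$ of the orbit of $x$ under compositions of the maps $\Pi^\delta_z$ contains the boundary of $P(\delta)$.*

*Proof.* We first construct a backward orbit on the boundary. Let $p_0$ lie in the relative interior of a facet, with inward normal $\nu_{z_0}$. Follow this normal across the polytope to the boundary point $p_1$, and repeat. This gives
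$$p_{j+1}=p_j+t_j\nu_{z_j},\qquad t_j>0,\qquad p_j=\Pi^\delta_{z_j}p_{j+1}.$$
The construction stops only on a face of dimension at most $d-2$. The starting points for which it stops lie in countably many Lipschitz images of such faces, so they are null in the boundary. Since $A$ is closed, it suffices to treat a point $p_0$ whose sequence is infinite.

Place $x$ at index $J$ and apply $\Pi^\delta_{z_{J-1}},\dots,\Pi^\delta_{z_0}$ in turn. Projections are nonexpansive, so the resulting points are bounded uniformly in $J$. A diagonal subsequence gives a bounded sequence $x_j\in A$ with $x_j=\Pi^\delta_{z_j}x_{j+1}$.

Put $e_j=x_j-p_j$ and $a_j=\langle\nu_{z_j},e_{j+1}\rangle$. Then $e_j=e_{j+1}-\kappa_j\nu_{z_j}$, where $\kappa_j=\max\{a_j,-t_j\}$. As $\kappa_j$ lies between $0$ and $a_j$,
$$\|e_{j+1}\|^2-\|e_j\|^2\ge|\kappa_ja_j|\ge\kappa_j^2.\tag{6}$$
So $\|e_j\|$ is nondecreasing and bounded, and $\kappa_j\to0$. If the limit of $\|e_j\|$ is zero, then $p_0=x_0\in A$ and we are done.

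Otherwise, let $e\ne0$ be a cluster point of $(e_j)$. Put $S=\{z:\langle\nu_z,e\rangle=0\}$ and $2c=\min_{z\notin S}|\langle\nu_z,e\rangle|$. Choose $J$ such that $|\kappa_j|\le c/2$ for all $j\ge J$, and
$$2\langle e,e-e_J\rangle+2\|e\|\big(\|e\|^2-\|e_J\|^2\big)/c\le c^2/4.\tag{7}$$

We claim that $\|e_j-e\|\le c/2$ for all $j\ge J$. Since $\|e_j\|\le\|e\|$, we have $\|e_j-e\|^2\le2\langle e,e-e_j\rangle$, so the claim holds at $J$. Suppose that it holds up to $j$. For $J\le i\le j$ we then have $\|e_{i+1}-e\|\le c$. If $z_i\notin S$, this gives $|a_i|\ge c$, and (6) gives
$$|\kappa_i|\le\big(\|e_{i+1}\|^2-\|e_i\|^2\big)/c.$$
Steps with $z_i\in S$ leave $\langle e,e_i\rangle$ unchanged. Hence $2\langle e,e-e_{j+1}\rangle$ is at most the left side of (7), which proves the claim.

For $j\ge J$ with $z_j\notin S$ we now have $|\kappa_j|<|a_j|$, so $\kappa_j=-t_j$. It follows that $\sum_{z_j\notin S}t_j<\infty$. By (5), some vector $u$ satisfies $\langle u,\nu_z\rangle\ge1$ for all $z\in S$. As $\langle u,p_j\rangle$ is bounded, the remaining $t_j$ are also summable. Thus $p_j$ converges to a point $p_\infty$.

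For large $j$, the sample $z_j$ recurs infinitely often, so its hyperplane contains both $p_j$ and $p_\infty$. Then $\|p_{j+1}-p_\infty\|^2=\|p_j-p_\infty\|^2+t_j^2$, which contradicts convergence. □

**Lemma 4 (One Section).** *There is a constant $C_1\ge1$, and for all $\alpha,\epsilon\in(0,1]$ there are a word $W$ and a number $\Delta_0>0$, with the following property. Consider a section with gaps $\delta$, scale $\Delta\le\Delta_0$, balance $\alpha$ and cap $\eta\ge\alpha\Delta$. If it contains $W$, then its output $\bar w$ satisfies:*

*(i) $\|\bar w-w_\star\|_H\le(1+\epsilon)\rho(\delta)$;*

*(ii) if $\eta\ge C_1\Delta$, then $\langle g_z,\bar w-w_\star\rangle\le-(1-\epsilon)\delta_z$ for some $z$.*

*Proof.* Put $x=(w-w_\star)/\Delta$ and $b=\delta/\Delta\in[\alpha,1]^n$. The initial residuals are $O(\Delta)$, so Lemma 2 gives $\|x\|\le R$ throughout, with $R$ independent of $\alpha$. By smoothness, a step on sample $z$ is $x\mapsto M_z(x)+O(\Delta)$, where
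$$M_z(x)=x-\min\left\{\frac\eta\Delta,\frac{(\langle g_z,x\rangle+b_z)_+}{\|g_z\|^2}\right\}g_z.$$
Let $C_1\ge1$ bound the second entry of the minimum for $\|x\|\le R$ and $b_z\le1$. If $\eta\ge C_1\Delta$, then $M_z=\Pi^b_z$ on this ball. Every iterate after the starting point then has $\langle g_z,x\rangle\le-b_z+O(\Delta)$ for the sample $z$ just used. This proves (ii).

In general, $M_z$ is nonexpansive, and $N_0=\lceil C_1/\alpha\rceil$ repetitions of it equal $\Pi^b_z$ on the ball. So $N_0$ consecutive steps on $z$ act as $\Pi^b_z$, up to an error $O(N_0\Delta)$.

By Lemma 1, all projection orbits that start in this ball stay in a larger fixed ball. Fix $\epsilon'>0$. The boundary of $P(b)$ contains a point of $H$-norm $\rho(b)$. By Lemma 3 and compactness, there is an $L$ such that, for every $x$ in the larger ball and every $b\in[\alpha,1]^n$, some composition of between $1$ and $L$ projections brings the $H$-norm below $\rho(b)+\epsilon'$.

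For a fixed pair $(x,b)$ with $\|x\|\le R$, a uniformly random word of length $JL$ fails to do this along any prefix with probability at most $(1-n^{-L})^J$. Changing $(x,b)$ by $h$ changes the orbit by $O(JLh)$. It therefore suffices to handle a net whose size is polynomial in $J$. For large $J$, a union bound gives one word that works for all pairs, with $2\epsilon'$ in place of $\epsilon'$. Let $W$ be this word with each letter repeated $N_0$ times.

A section containing $W$ has an iterate with $\|x\|_H\le\rho(b)+3\epsilon'$, provided that $\Delta$ is small. Uniformly on $\|x\|\le R$,
$$f(w)-f_\star=\Delta^2\big(\tfrac12\|x\|_H^2+o(1)\big)\qquad\text{as }\Delta\to0.$$
Since $\rho(b)\ge\alpha/\max_z\sigma_z$, choosing $\epsilon'$ and then $\Delta_0$ small proves (i). □

### A.2 Proof of Theorem 2

**Weights.** For each nonempty set $S$ of samples, choose strictly positive weights $(\lambda^S_y)_{y\in S}$ that sum to one, and put $u_S=\sum_y\lambda^S_ym_y$. For spanning $S$, choose them so that $u_S=0$. For pointed $S$, choose them so that $\langle u_S,m_z\rangle>0$ for all $z\in S$. This is possible by perturbing the weights of the minimum-norm point of $\operatorname{conv}\{m_z:z\in S\}$.

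Let $\lambda$ be the smallest of all these weights. Choose $\xi>0$ smaller than all these positive inner products and smaller than $\phi-\phi_0$. Set
$$c=1-\frac{\phi_0+\xi}{\phi},\qquad M=\frac2{c\lambda},\qquad \theta=\frac{\alpha M^{-n}}{2\max_z\sigma_z},\qquad \epsilon=\frac{\xi^2}{20}.$$

**The Invariant.** Write $\Delta_k=q^{k-1}\Delta$, $b^k_z=\delta^k_z/(\sigma_z\Delta_k)$ and $L^k_S=\sum_{y\in S}\lambda^S_yb^k_y$. We prove by induction that section $k$ starts within $O(\Delta_k)$ of $w_\star$, and that
$$L^k_S\ge\theta M^{|S|}\qquad\text{for every nonempty }S.\tag{8}$$
This holds for $k=1$, because $b^1_z\ge2\theta M^n$.

Assume that it holds up to $k$. Singletons in (8) give $b^k_z\ge\theta$, and then (3) gives $\delta^k_z\le n\Delta_k$. So section $k$ has scale $A\Delta_k$, for a constant $A$ independent of $\alpha$ and $k$, and a balance independent of $k$ and $\Delta$. With $C_2=C_1A$, both parts of Lemma 4 apply, with the same word in every section. Part (i) gives
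$$\|\bar w^k-w_\star\|\le\frac{2n\Delta_k}{\sqrt\mu\,\min_z\sigma_z},\tag{9}$$
which is the required bound on the next starting point.

Put $s=H^{1/2}(\bar w^k-w_\star)/\Delta_k$ and $r=\min_yb^k_y$. Lemma 4 gives $\|s\|\le(1+\epsilon)r$, and $\langle m_z,s\rangle\le-(1-\epsilon)b^k_z$ for some $z$. Therefore
$$b^k_z\le2r,\qquad \|s+rm_z\|^2\le5\epsilon r^2=(\xi r/2)^2.$$
By (3) and smoothness,
$$b^{k+1}_y=b^k_y-\frac{\langle m_y,s\rangle}\phi+O(\Delta_kr^2).\tag{10}$$
As $r=O(1)$, for small $\Delta_0$ this implies
$$b^{k+1}_y\ge b^k_y+\frac r\phi\big(\langle m_y,m_z\rangle-\xi\big)\ge c\,b^k_y.\tag{11}$$

We now verify (8) at $k+1$ in three cases.

- **$S$ is spanning.** The linear term of (10) cancels in $L_S$ in every section. So $L^{k+1}_S\ge2\theta M^n-O(\sum_j\Delta_j)\ge\theta M^n$ for small $\Delta_0$.
- **$S$ is pointed and $z\in S$.** The first inequality of (11) gives $L^{k+1}_S\ge L^k_S$.
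- **$S$ is pointed and $z\notin S$.** Each $b^k_y$ with $y\in S\cup\{z\}$ is at most $2L^k_S/\lambda$. Hence $\theta M^{|S|+1}\le L^k_{S\cup\{z\}}\le2L^k_S/\lambda$. By (11), $L^{k+1}_S\ge cL^k_S\ge\theta M^{|S|}$.

This completes the induction. The bounds $0<\delta^k_z\le n\Delta_k$, together with (9) and smoothness, give (4). □

### A.3 Proof of Theorem 1

We need one more lemma for the early sections.

**Lemma 5 (Large Gaps).** *There is a constant $C_3$ such that the following holds for all small $\eta$ and all $D\ge1$. Consider a section whose gaps are at least $C_3\eta$. Suppose that, from some iterate within $D$ of $w_\star$, it makes $\lceil D^2/\eta^3\rceil$ consecutive passes through $1,\dots,n$. Then*
$$\|\bar w-w_\star\|\le C_3\eta\qquad\text{and}\qquad|\ell_z(\bar w)-\ell_z(w_\star)|\le C_3\eta\ \text{ for all }z.$$
*Under independent uniform sampling, these bounds hold with probability tending to one as the section lengthens, uniformly over such gaps and over bounded starting points.*

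*Proof.* Consider a step from $w$ to $w'$ on sample $z$, with gradient $g$ and step size $\gamma$. If $\tilde\ell_z\le\ell_z(u)$, then
$$\|w'-u\|^2\le\|w-u\|^2-2\eta\big(\ell_z(w)-\ell_z(u)\big)+\eta^2\|g\|^2.\tag{12}$$
Indeed, convexity gives this with $\gamma$ in place of $\eta$, and we may take $\gamma=\eta$ if $g=0$. If $\gamma<\eta$, then $\gamma\ge(\ell_z(w)-\ell_z(u))/\|g\|^2$, and the right side increases with the step size beyond that value.

Let $h_z(w)=\ell_z(w)-\ell_z(w_\star)-\langle g_z,w-w_\star\rangle$. These functions are nonnegative, their mean is $f-f_\star$, and $\|\nabla h_z\|^2\le2\beta h_z$. Put $u_0=w_\star$ and $u_z=u_{z-1}-\eta g_z$, so that $u_n=u_0$. Each $u_z$ is within $O(\eta)$ of $w_\star$, so (12) applies to $u=u_z$ when $C_3$ is large. Expanding $\|w-u_{z-1}\|^2$ and taking $\eta\le1/(4\beta)$, we obtain
$$\begin{aligned}\|w'-u_z\|^2-\|w-u_{z-1}\|^2&\le-2\eta\big(h_z(w)-h_z(u_z)\big)+\eta^2\big(\|g\|^2-\|g_z\|^2\big)\\&\le-\eta h_z(w)+O(\eta^3).\end{aligned}$$
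The second line uses $\|g\|^2-\|g_z\|^2\le2\|g_z\|\sqrt{2\beta h_z(w)}+2\beta h_z(w)$ and Young's inequality.

Summing shows that in some pass every value $h_z(w)$ encountered is $O(\eta^2)$. The steps of this pass have length $O(\eta)$. At its endpoint $\hat w$,
$$h_z(\hat w)\le2h_z(w)+\beta\|\hat w-w\|^2=O(\eta^2).$$
Hence $f(\bar w)-f_\star=O(\eta^2)$, and strong convexity gives the two bounds.

For random sampling, (12) with $u=w_\star$ gives
$$\mathbb E\|w_{t+1}-w_\star\|^2\le(1-\eta\mu/2)\,\mathbb E\|w_t-w_\star\|^2+O(\eta^2).$$
These moments are therefore bounded by some $D_0^2$. Consider $J$ consecutive blocks, each as long as the required word, whose length we call $L$. By Markov's inequality, at least $J/2$ blocks start within $D$ of $w_\star$, except with probability $2D_0^2/D^2$. The probability that this happens and all such blocks miss the word is at most $(1-n^{-L})^{J/2}$. Take $D$ large, and then $J$ large. □

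The proof of Theorem 1 now has three stages.

**Large Gaps.** Let $a=\min_z\delta^1_z>0$, and let $k_1$ be the last $k$ with $q^{k-1}a\ge2C_3\eta$. For small $\eta$ we have $k_1\ge2$. If the conclusion of Lemma 5 has held in all sections before $k$, then (3) gives
$$|\delta^k_z-q^{k-1}\delta^1_z|\le C_3\eta.$$
The gap hypothesis of the lemma therefore persists up to $k_1$. Section $k_1$ starts within $C_3\eta$ of $w_\star$, and its gaps lie in $[C_3\eta,C_4\eta]$ for a constant $C_4$.

**Crossing the Cap.** Choose $\epsilon\in(0,1]$ such that $c:=1-(1+2\epsilon)/\phi>0$. This is where we need $\phi>1$. For small gaps, Lemma 4(i) implies
$$\ell_z(\bar w^k)-\ell_z(w_\star)\le(1+\epsilon)\sigma_z\rho(\delta^k)+O\big(\rho(\delta^k)^2\big)\le(1+2\epsilon)\delta^k_z.$$
So $\delta^{k+1}_z\ge cq\,\delta^k_z$. After $j$ such sections, (3) places the gaps in $[C_3(cq)^j\eta,\ nC_4q^j\eta]$. Thus section $k_1+j$ has scale $C_5q^j\eta$ and balance $C_3c^j/C_5$, for a constant $C_5\ge1$.

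Fix $J$ with $C_5q^J\le1/C_2$, and put $\alpha=\min\{1,C_3c^J\}/C_5$. Neither depends on $\eta$. Take $\eta_0$ so small that $C_5\eta_0$ is below the thresholds $\Delta_0$ of Lemma 4 and Theorem 2 for this $\alpha$. By induction, Lemma 4(i) applies to these $J$ sections, provided that they contain its word $W'$.

**Small Gaps.** Section $k_1+J$ satisfies the initial conditions of Theorem 2. So (4) holds if this section and all later ones contain the word $W''$ of that theorem.

For (a), let $W$ consist of the passes of Lemma 5 with $D=\max\{1,\|\bar w^0-w_\star\|\}$, followed by $W'W''$.

For (b), a large $\tau$ makes the total failure probability of the first $k_1-1$ sections at most $\zeta/2$, by Lemma 5. A later section misses the word $W'W''$, of length $L$, with probability at most $(1-n^{-L})^{\lfloor T_k/L\rfloor}$. For large $\tau$ these probabilities sum to at most $\zeta/2$. □

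## B Proofs of the Negative Results

### B.1 Proof of Theorem 3

Let $\psi(w)=w+\frac12w^2-2w^3$. For $|w|\le1/20$ set
$$\ell_+(w)=1+\psi(w),\qquad \ell_-(w)=1-w.$$
Extend both as $C^1$ functions with second derivative $1$ outside this interval. The assumptions hold with $B=0$ and $w_\star=0$. We start at $0$.

Fix a large $k$ and put $\delta=q^{k-1}$. Two Newton steps from $0$ for the equation $\psi=-\delta$ end at $-\delta-\delta^2/2+O(\delta^3)$. Let $\eta$ be the absolute value of this point. Consider the event that

- sections $1,\dots,k-1$ begin with the samples $(+,-)$;
- section $k$ begins with $(+,+,-)$;
- section $k+1$ begins with $(-)$.

Its probability is $p=4^{-k-1}$, whatever the section lengths.

By induction, both gaps in section $j\le k$ equal $q^{j-1}$, and its opening steps go from $0$ to $-\eta$ and back to $0$. So $\bar w^j=0$.

In section $k+1$ both gaps equal $b=q\delta\le\delta/2$. By convexity, a step never passes a point where its loss equals its AOV. The iterates thus stay in $[x_0,b]$, where $\psi(x_0)=-b$ and $x_0=-b-b^2/2+O(b^3)$. This interval is shorter than $\eta$, so every step on $\ell_-$ lands at $b$.

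A step on $\ell_+$ from $b$ is uncapped and lands at $-b+\frac32b^2+O(b^3)$. Further steps on $\ell_+$ move left. At all these points,
$$2(f-f_\star)\ge\tfrac12b^2+\tfrac12b^3-O(b^4),$$
whereas $2(f(b)-f_\star)=\frac12b^2-2b^3$. Hence $\bar w^{k+1}=b$.

The new gap of $\ell_+$ is $qb-(1-q)\psi(b)$. It is negative, because $\psi(b)>b$ and $q\le1/2$. So the new AOV is $\ell_+(x)$ for some $x\in(0,b)$.

From now on the residual of $\ell_+$ stays positive. Steps on $\ell_+$ preserve this along their whole length, by strict convexity. Steps on $\ell_-$ move right, since a step size of at most $1$ cannot pass its minimiser. The update (2) raises the AOV of $\ell_+$ while keeping it below the current loss. All later iterates therefore exceed $x$, and this AOV is never reached. □

### B.2 Proof of Theorem 4

**Part (a).** Let $r_z$ be the residuals at the start $w=\bar w^{k-1}$ of section $k$, and let $\Delta=\max_zr_z$. If $\Delta\le0$, the algorithm never moves again. Fix a small $r>0$, which may depend on $\eta$. Call $k$ *late* if $0<\Delta\le r$ and $\|w-w_\star\|\le r$. If $\bar w^k$ converges to $w_\star$ without eventually equalling it, then all large $k$ are late.

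Suppose that $k$ is late and that sections $k,\dots,k+J-1$ use only the sample $z$. The first step is uncapped and lands at
$$p_z=w-(r_z)_+\frac{\nabla\ell_z(w)}{\|\nabla\ell_z(w)\|^2}.$$
If $r_z\le0$, nothing moves in these sections. Otherwise, the residual of $z$ at $p_z$ is $O(\Delta^2)$. Each further step lowers $\ell_z$ by at least a constant times its length. The loss never falls below its AOV, and that AOV does not decrease. So the remaining movement is $O(\Delta^2)$.

After these $J$ sections, all residuals are at most $O((q^J+\Delta)\Delta)$. By Lemma 2, the limit of the run is within $O((q^J+\Delta)\Delta)$ of $p_z$.

Let $y$ have residual $\Delta$. Choose $z$ with $\langle g_y,g_z\rangle<0$, which exists because the gradients sum to zero. For small $r$ the gradients at $w$ also make an obtuse angle, so
$$\|p_y-p_z\|\ge\|p_y-w\|=\Omega(\Delta).$$
Fix $J$ large and $r$ small. Then at least one of $y$ and $z$, determined by the past, forces a limit other than $w_\star$ if it is used throughout the $J$ sections.

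With $c=1/(J\log n)$, this has conditional probability at least $1/(k+J)$ for large $k$. Apply the conditional Borel–Cantelli lemma along the multiples of $J$. Almost surely, if all large $k$ are late, then such a block occurs. This proves (a).

**Part (b).** Given the indices of the selected iterates, an uncapped run does not depend on $\omega$, because each residual and each gradient scales by $\omega_z$. So $\bar w^k$ belongs to a set $X_k$ of at most $T^k$ points that is the same for all $\omega$.

Suppose that the weighted problem satisfies (G) and that the run converges to its minimiser $w_\star(\omega)$. The residuals then tend to zero. Lemma 2, which does not use the Hessian, gives $\|\bar w^k-w_\star(\omega)\|\le Cq^k$ for some integer $C$ and all $k$. Thus $w_\star(\omega)$ lies in
$$E=\bigcup_{C\in\mathbb N}\ \bigcap_{k\ge1}\ \{w:\operatorname{dist}(w,X_k)\le Cq^k\}.$$
Since $Tq^d<1$, the set $E$ is null in $\mathbb R^d$.

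At $w=w_\star(\omega)$ we have $\sum_z\omega_z\nabla\ell_z(w)=0$, and by (G) some $d$ of these gradients are linearly independent. On the open set where they are independent, this equation expresses their $d$ weights as a locally Lipschitz function of $w$ and the other $n-d$ weights. The successful vectors $\omega$ therefore lie in finitely many locally Lipschitz images of subsets of the null set $E\times\mathbb R^{n-d}$. They form a null set in $\mathbb R^n$. □
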